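\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\logit}{logit}

\title{The Privacy Cost of Redrawing the Partition\\ in Subsample and Aggregate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsample and aggregate makes an estimator private by computing it in $M$
random blocks and combining the results with noise. Treatment effect estimators
can be undefined in some blocks, and a natural response is to draw the partition
again. The partition then depends on the confidential data, so the usual privacy
proof no longer applies. We determine what redrawing costs when the aggregation
step has budget $\epsilon$. Redrawing until every block has enough treated and
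control records costs at most $2\epsilon$, and for large $M$ no scheme with this
guarantee improves the factor two. Redrawing until a logistic propensity model
can be fitted in every block can cost $M\epsilon$, the largest loss possible.
Keeping each failed draw with probability $1/T$ prevents this collapse. The cost
is then $\epsilon+O(M^{-1}\log T)$ on every database, for $T$ up to exponential
in $M$ and blocks of at least logarithmic size. This holds for every monotone
acceptance rule that a bounded number of records can certify, and the order
$M^{-1}\log T$ is sharp.
\end{abstract}
\noindent\emph{Keywords:} Causal; Coupling; Partition; Privacy; Separation.

\section{Introduction}

An analyst who estimates a treatment effect from a small data set often finds
that the estimator cannot be computed. One arm may be nearly empty, or a
covariate may separate the arms so that the propensity model has no maximum
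likelihood estimate. Under differential privacy \cite{dmns}, these problems can
arise in large studies too. The subsample and aggregate method \cite{nrs} cuts
the study into many small blocks and needs an estimate from each one.

Guha and Reiter \cite{gr} meet this difficulty in their private estimator of
weighted average treatment effects (WATEs). When unusable blocks are expected to
be rare, they recommend drawing a new partition. Otherwise they propose imputing
random values for those blocks. Their privacy theorem covers a single draw. It
uses the fact that one record affects one block, which holds because the
partition is independent of the data. After a redraw, one record can influence
which partition is accepted, and hence the contents of every block. How much
privacy does the redraw cost?

We know of no earlier answer. Other methods that split the data, such as
\cite{lebeda,steinke}, choose the subsets without inspecting the records.
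Stewardson, White and Groce \cite{swg} discard propensity strata whose noisy arm
counts are small. Bun et al.\ \cite{bun} show that data-dependent survey designs
can degrade privacy, but do not study conditioned partitions. Awan and Rao
\cite{awan} study what the running time of a rejection sampler reveals. The
closest results are those of Liu and Talwar \cite{lt} and Papernot and Steinke
\cite{ps}, who show that repeating a private algorithm until its output is
acceptable costs a constant factor. They require the acceptance decision to be
private itself. Ours is an exact check on the confidential records, and its
probability can fall to zero when one record changes.

We prove four results. The first two concern unlimited redrawing. A check on arm
sizes costs a factor of two. A check that the propensity model can be fitted can
cost a factor of $M$, and more than $M/6$ for the WATE estimators themselves.
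These lower bounds apply to every way of choosing a usable partition, including
stratification. Our main result concerns redrawing that gives up with
probability $1/T$ after each failure, a stopping device taken from \cite{lt}. A
direct comparison of densities bounds the excess over $\epsilon$ by $2\log T$.
We show that its true order is $M^{-1}\log T$. The odds of an unusable partition
can therefore be divided by any factor $e^{o(M)}$ at vanishing cost in pure
differential privacy. Last, we show that even unlimited redrawing adds
exponentially little at databases with ample overlap.

Section~\ref{sec:review} reviews the estimator and defines the redraw.
Section~\ref{sec:main} presents the results. Section~\ref{sec:ill} evaluates
them for the design used in \cite{gr}, and Section~\ref{sec:conc} discusses
their limits. Longer proofs are in the appendix.

\section{Review of Subsample and Aggregate and Block Failures}\label{sec:review}

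Section~\ref{sec:sa} describes the aggregation step, and
Section~\ref{sec:rules} describes the choice of partition.

\subsection{Overview of Private WATE Estimation}\label{sec:sa}

A database $D$ has $n$ records $(x_j,z_j,y_j)$, with covariates
$x_j\in\mathbb R^p$, binary treatment $z_j$ and binary outcome $y_j$. Two
databases are neighbors if they differ in one position. The privacy loss of an
algorithm with output distribution $P_D$ is
\[
L(D,D')=\sup_O\bigl|\log\{P_D(O)/P_{D'}(O)\}\bigr|,
\]
where $O$ ranges over events that are not null under both distributions. The
algorithm is $\epsilon$-differentially private ($\epsilon$-DP) if
$L(D,D')\le\epsilon$ for all neighbors.

We take $n=Mk$ with $M\ge2$; any remainder can be discarded independently of the
data. A partition $\sigma=(B_1,\dots,B_M)$ divides $[n]=\{1,\dots,n\}$ into
labeled blocks of size $k$. Let $\nu$ be the uniform distribution on partitions.
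An \emph{$\epsilon$-aggregator}, with $\epsilon>0$, is an algorithm that takes
$M$ blocks of records and is $\epsilon$-DP with respect to replacing one whole
block. The basic example is the \emph{Laplace mean} of a statistic $q$ with
values in $[-1,1]$,
\[
\frac1M\sum_{m=1}^M q(B_m)+\mathrm{Laplace}\Bigl(0,\frac{2}{M\epsilon}\Bigr).
\]
If $q$ equals $1$ on $J$ blocks and $-1$ on the others, then
\begin{equation}\label{eq:tail}
P(\text{output}\ge1\mid\sigma)=\tfrac12e^{\epsilon(J-M)}.
\end{equation}
An $\epsilon$-aggregator has loss at most $\epsilon$ when $\sigma$ is
independent of $D$. It has loss at most $M\epsilon$ however $\sigma$ is chosen.

Guha and Reiter use the Laplace mean of the WATE estimate. In each block they
fit propensity scores $e_j$, truncate them to $[a,1-a]$, and take the weighted
mean outcome of the treated minus that of the controls. The weights are
$t_j/e_j$ for the treated and $t_j/(1-e_j)$ for the controls. The choices
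$t_j=1$, $e_j$ and $1-e_j$ give the average effects for everyone (ATE), the
treated (ATT) and the controls (ATC). Releasing a noisy variance as well gives
an aggregator whose budget is the sum of the two budgets. Imputing random values
within the allowed range leaves this budget unchanged, as one sees by
conditioning on those values.

\subsection{Acceptance Rules and Redrawing}\label{sec:rules}

A \emph{rule} declares each finite collection of records to pass or fail, with
the empty collection failing. The rule has \emph{order $w$} if adding records to
a passing collection keeps it passing, and every passing collection contains a
passing subcollection of at most $w$ records. We call such a subcollection a
\emph{witness}. Two examples matter here.

\begin{itemize}
\item The \emph{count rule} requires at least $r\ge1$ treated and $r$ control
records. It has order $2r$. The requirement in \cite{gr} is $r=2$.
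\item The \emph{fit rule} requires the logistic regression of $z$ on $(1,x)$ to
have a unique maximum likelihood estimate. Put $v_j=(2z_j-1)(1,x_j)$. By
\cite{aa}, a collection passes exactly when no $\beta\ne0$ has
$v_j^\top\beta\ge0$ for all its records. This rule has order $2(p+1)$, a
classical fact that we verify in Section~\ref{app:deep}.
\end{itemize}

Requiring two rules at once adds their orders. A partition is \emph{admissible}
if all its blocks pass. For $1\le T\le\infty$, we study the following procedure.

\begin{quote}
\textbf{Algorithm 1.}
Draw $\sigma\sim\nu$. If $\sigma$ is admissible, keep it. Otherwise keep it with
probability $1/T$, and start again if it is not kept. Apply an
$\epsilon$-aggregator to the partition that is kept, and release only its
output.
\end{quote}

The two proposals in \cite{gr} are the endpoints $T=1$ and $T=\infty$. If $A$ is
the set of admissible partitions and $T<\infty$, the final partition has
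probability proportional to
\begin{equation}\label{eq:law}
1+(T-1)\one_A(\sigma).
\end{equation}
Thus the odds of ending with a failed block are divided by $T$, and the expected
number of draws is at most $T$. For $T=\infty$, the final partition is uniform
on $A$.

\section{Privacy of the Redrawn Partition}\label{sec:main}

We begin with $T=\infty$. Call a partitioning scheme \emph{strict} if it returns
an admissible partition whenever one exists.

For the count rule with $k\ge2r$, an admissible partition exists unless one arm
has fewer than $rM$ records. To define the algorithm on those databases too, we
draw uniformly from the partitions in which every block has at most $r$ records
of the scarce arm.

\begin{theorem}\label{thm:count}
Consider the count rule.
\begin{enumerate}
\item[(i)] For $k\ge2r$, Algorithm 1 with $T=\infty$, extended as above, is
$2\epsilon$-DP for every $\epsilon$-aggregator.
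\item[(ii)] For $k>2r$, $p\ge1$ and every strict scheme, some Laplace mean has
loss at least $(2-2/M)\epsilon$ on some pair of neighbors.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is proved in Section~\ref{app:count}. For (ii), let $D'$ have $rM+1$
treated records, all distinct. Every admissible partition has exactly one block
with $r+1$ of them. Some treated record therefore lies in that block with
probability at most $(r+1)/(rM+1)\le2/M$. Replace this record by a control to
obtain $D$. Let $q=1$ on blocks that contain this treated record or have $r+1$
treated records, and let $q=-1$ otherwise. Then $J=0$ under $D$, while
$E[J]\ge2-2/M$ under $D'$. Apply \eqref{eq:tail} and Jensen's inequality.
\end{proof}

Having both arms in a block does not ensure that the propensity model can be
fitted. Checking this as well changes the answer.

\begin{theorem}\label{thm:fit}
Consider the fit rule with $p=2$ and $k\ge4$. There are neighbors $D,D'$, each
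with an admissible partition, for which the following hold under every strict
scheme.
\begin{enumerate}
\item[(i)] Some Laplace mean has loss exactly $M\epsilon$.
\item[(ii)] If $k=4$ and $a\le1/5$, the Laplace mean of the ATE estimate has
loss above $M\epsilon/6$, and that of the ATT estimate has loss above
$M\epsilon/4$.
\end{enumerate}
Exchanging the arms gives the bound $M\epsilon/4$ for the ATC.
\end{theorem}
\begin{proof}
Place $(k-2)M$ controls at $(-1,0)$ and $(1,0)$, with at least $M$ at each
point. Let $u_j=(j,1)$ for even $j$ and $u_j=(-j,-1)$ for odd $j$. The treated
records of $D$ are at $u_0,\dots,u_{2M-1}$. To obtain $D'$, move the record at
$u_0$ to $u_{2M}$.

A passing block needs treated records on both sides of the horizontal axis,
since otherwise that axis separates the arms. Each block of an admissible
partition thus has exactly one $u_j$ with $j$ even and one $u_{j'}$ with $j'$
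odd. The segment between them meets the axis at $((j-j')/2,0)$. Unless
$|j-j'|=1$ and both control locations are present, this segment misses the
convex hull of the controls, and the block fails. When both conditions hold, an
affine function that is nonnegative on the treated and nonpositive on the
controls vanishes at the crossing point. It then vanishes at all four locations
and is zero, so the block passes.

An admissible partition therefore pairs consecutive indices, and a path has only
one perfect matching. The pairs are $\{0,1\},\{2,3\},\dots$ for $D$, and
$\{1,2\},\{3,4\},\dots$ for $D'$. Every crossing point is $(-1/2,0)$ under $D$
and $(1/2,0)$ under $D'$. Taking $q$ to be the sign of the sum of the first
covariate over the treated proves (i).

For (ii), set $y=1$ for controls at $(-1,0)$ and $y=0$ for all other records.
In any block, the three score equations force the fitted probabilities to be
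$1-\kappa/2$ for both treated records, $3\kappa/4$ for the control nearer the
crossing point, and $\kappa/4$ for the other control, for some $\kappa$. Since
the fitted logit is affine,
\[
\logit(1-\kappa/2)=\tfrac34\logit(3\kappa/4)+\tfrac14\logit(\kappa/4).
\]
The left side decreases in $\kappa$ and the right side increases. Evaluating at
$4/5$ and $1$ shows that $4/5<\kappa<1$, so no score is truncated.

Passing from $D$ to $D'$ exchanges the two control weights
$\omega_1>\omega_2$. Every block estimate moves in the same direction by
$\Delta=(\omega_1-\omega_2)/(\omega_1+\omega_2)$, so the loss is
$M\epsilon\Delta/2$. For the ATE, $\Delta=\kappa/(4-2\kappa)>1/3$. For the ATT,
$\omega_1/\omega_2>3$ and $\Delta>1/2$.
\end{proof}

Every block in this example also passes the count rule with $r=2$.

\subsection{Theoretical Study of Random Stopping}

We now show that a very small probability of giving up prevents this collapse.
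Fix a rule of order $w$ and neighbors that differ at position $i$. Call the
$M-1$ blocks not containing $i$ the \emph{outer} blocks. Let $B^-=B^-(\sigma)$
be the remaining block with $i$ removed. Define
\[
H=\{\sigma:\text{all outer blocks pass}\},\qquad
G=\{\sigma\in H:B^-\text{ passes}\}.
\]
Neither event depends on record $i$. For both databases, the admissible set lies
between $G$ and $H$.

Call a distribution $\mu$ on partitions \emph{smooth} if
$\mu(\sigma)\le e^{j\epsilon}\mu(\sigma')$ whenever $\sigma$ and $\sigma'$
differ in $j$ blocks. Put
\[
R(\mu)=\frac{1+(T-1)\mu(H)}{1+(T-1)\mu(G)}.
\]
For $T=\infty$ we require $G\neq\emptyset$ and put $R(\mu)=\mu(H)/\mu(G)$.

\begin{lemma}\label{lem:reduce}
Algorithm 1 satisfies $L(D,D')\le\epsilon+2\sup_\mu\log R(\mu)$, where the
supremum is over smooth distributions.
\end{lemma}
\begin{proof}
Fix an output event $O$. Let $K(\sigma)$ and $K'(\sigma)$ be its probabilities
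given $\sigma$ under $D$ and $D'$. Then $K\le e^\epsilon K'$. Unless both
functions vanish identically, the distribution $\mu$ proportional to $K'$ is
smooth. By \eqref{eq:law},
\[
P_D(O)\le e^\epsilon E_\nu[K']\,\frac{1+(T-1)\mu(H)}{1+(T-1)\nu(G)},\qquad
P_{D'}(O)\ge E_\nu[K']\,\frac{1+(T-1)\mu(G)}{1+(T-1)\nu(H)}.
\]
The ratio is at most $e^\epsilon R(\mu)R(\nu)$, and $\nu$ is smooth. The same
argument applies with $D$ and $D'$ exchanged, and with the limiting expressions
when $T=\infty$.
\end{proof}

The trivial estimate $R\le T$ gives loss at most $\epsilon+2\log T$. To improve
it, we need more than a bound on failure probabilities under $\nu$, because a
smooth distribution can differ from $\nu$ by factors exponential in $M$. The
next theorem is our main result.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] For every $\epsilon$ and $w$ there is $c>0$ with the following
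property. If $2\le T\le e^{cM}$ and $k\ge c^{-1}\log M$, then for every rule of
order $w$ and every $\epsilon$-aggregator, Algorithm 1 is
\[
\Bigl(\epsilon+400e^{8\epsilon}\,\frac{\log T}{M}\Bigr)\text{-DP}.
\]
\item[(ii)] For every $\epsilon$ there are $c'>0$ and $M_0$ with the following
property. Let $M\ge M_0$ and $2\le T<\infty$, and use the count rule with $r=2$.
For all sufficiently large $k$, some Laplace mean and some neighbors have
\[
L(D,D')\ge\epsilon+c'\min\Bigl\{1,\frac{\log T}{M}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Part (i) assumes nothing about the database, and the rule enters only through
$c$. Together, the two parts show that for fixed $\epsilon$ and $w\ge4$, the
worst excess loss over rules and large block sizes tends to zero exactly when
$\log T=o(M)$.

The proof of (i) considers pooling a few blocks and splitting them again at
random. Under any smooth distribution, the partitions in $H$ for which this
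often creates a failure have negligible mass. For the other partitions, the same
operation usually repairs a failed $B^-$ and seldom breaks a passing one.
Sections~\ref{app:upper} and~\ref{app:lower} give the proofs of both parts.

\subsection{Databases with Ample Overlap}

The recommendation in \cite{gr} is intended for data on which failures are rare.
We next bound the loss at such a database, allowing $T=\infty$. Let the
\emph{depth} $h$ of $D$ be the least number of records whose deletion makes all
of $D$ fail, and put $\lambda=h/M$. For the fit rule, this is essentially the
overlap measure of \cite{cr}.

\begin{theorem}\label{thm:deep}
Use the count rule, the fit rule, or both, with the order $w$ given in
Section~\ref{sec:rules}. For integers $s\ge1$ and $1\le\ell\le\lambda-w-s$, put
\[
\theta=\frac{\lambda-w-s}{k-\lambda+s},\qquad
\eta=\frac{e^{2\epsilon\lceil\ell/s\rceil}\,\{e(\ell+w)/w\}^w}
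{\binom{k-w-1}{\ell}\,\theta^\ell}.
\]
If $\eta<1$, then $L(D,D')\le\epsilon-2\log(1-\eta)$ for every neighbor $D'$,
every $\epsilon$-aggregator and every $T\le\infty$. In particular,
$L(D,D')\le\epsilon+e^{-\lambda/2}$ whenever $\lambda\ge100(w+\epsilon)$.
\end{theorem}

The proof is in Section~\ref{app:deep}. Any database with an admissible
partition has $\lambda\ge1$, including those in Theorem~\ref{thm:fit}. For fixed
$w$ and $\epsilon$, collapse is thus possible at depth at least $M$, and is
excluded at a constant multiple of $M$.

\section{Illustration with the Guha--Reiter Design}\label{sec:ill}

The baseline design in \cite{gr} has $M=k=100$ and $\epsilon=1$. With the count
rule and $r=2$, Theorem~\ref{thm:count} shows that unlimited redrawing is
$2$-DP. Halving the aggregation budget restores the advertised guarantee on all
databases.

Suppose now that each arm has more than $4000$ records, so that $\lambda\ge40$.
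Take $w=4$, $s=5$ and $\ell=30$ in Theorem~\ref{thm:deep}. Then
\[
\eta\le\frac{e^{12}(8.5e)^4}{\binom{95}{30}(31/65)^{30}}<4.5\times10^{-5}.
\]
The loss between this database and any neighbor is below $1.0001$.

For comparison, the example in Theorem~\ref{thm:fit} with $100$ blocks of size
four has loss above $16$ for an ATE estimate released with budget one.

\section{Concluding Remarks}\label{sec:conc}

Unlimited redrawing is safe, after a factor of two, when the analyst checks only
arm sizes. It should not be used unchanged when a failed model fit triggers the
redraw. Random stopping, followed by imputation for any failed blocks, gives a
guarantee on all databases whose excess vanishes with $M^{-1}\log T$. In every
case the number of draws, and whether the last draw failed, must remain
confidential.

The results have limits. Theorem~\ref{thm:main} identifies the correct order,
but our constant $c$ decreases rapidly with $w$, and the bound is not
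numerically useful at $M=100$. Theorem~\ref{thm:deep} gives usable numbers, but
only near deep databases. The lower bounds in Theorems~\ref{thm:count}
and~\ref{thm:main} use specially chosen bounded statistics. They limit any
analysis that uses only the range of the estimator, as that of \cite{gr} does,
but we do not claim that the WATE attains them. Rules that are not monotone,
such as covariate balance checks, remain open.

\section{Appendix}

This section contains the remaining proofs. We identify a set of positions with
the records it holds.

\subsection{Proof of Theorem \ref{thm:count}(i)}\label{app:count}

We couple the partitions for two neighbors so that at most two blocks of records
differ. All log-concave sequences below have interval support.

We use a discrete form of Efron's monotonicity theorem \cite{efron}. For
independent integer variables with log-concave mass functions, the conditional
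laws given attainable sums $t$ and $t+1$ can be coupled so that one coordinate
increases by one and the others agree. Indeed, for two variables, let $X_t$ have
mass proportional to $c_1(x)c_2(t-x)$. Log-concavity gives
$X_t\le X_{t+1}\le X_t+1$ in likelihood ratio order, so the quantile coupling
works. Induction gives the general case, since convolution preserves
log-concavity.

If the neighbors have the same $z_i$, their partition laws agree. Suppose that
$z_i=0$ in $D$ and $z_i=1$ in $D'$, and that $t$ other records are treated. The
numbers $t$ and $t+1$ lie together in one of the intervals
\[
[0,rM],\qquad[rM,(k-r)M],\qquad[(k-r)M,kM].
\]
Write this interval as $[lM,uM]$. For both databases, the scheme is uniform on
partitions whose treated counts all lie in $[l,u]$. This includes the shared
endpoints, where both descriptions force equal counts.

The label of the block containing $i$ is uniform under both laws. We couple
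these labels to agree, and may assume they equal $1$. Let $X$ be the number of
treated records in $B^-$, and let $N_2,\dots,N_M$ be the other treated counts.
The number of partitions with these counts is proportional to
\[
\binom{k-1}{X}\prod_{m=2}^M\binom{k}{N_m},\qquad X+\sum_{m=2}^MN_m=t.
\]
Let $b$ be the $(M-1)$-fold convolution of $\binom kj\one\{l\le j\le u\}$. The
sequence $g(x)=\binom{k-1}{x}b(t-x)$ is log-concave. Under $D$, the count $X$
has mass proportional to $g$ on $[l,u]$. Under $D'$, the corresponding count
$X'$ has mass proportional to $g$ on $[l-1,u-1]$.

The shift of the interval gives $X'\le X$ in likelihood ratio order. The
inequality $g(x-1)g(y)\le g(x)g(y-1)$ for $x\le y$ gives $X\le X'+1$ in the same
order. The quantile coupling therefore has $X-X'\in\{0,1\}$.

If $X=X'$, use the same partition for both databases. Otherwise, couple the
outer counts so that under $D'$ one of them, say that of block $m$, is larger by
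one. Draw a partition uniformly given the counts for $D$. Exchange a uniform
treated member of $B^-$ with a uniform control in $B_m$. This construction is
invariant under permutations of each arm outside $i$, so the result is uniform
given the counts for $D'$. Only blocks $1$ and $m$ differ. \qed

\subsection{Proof of Theorem \ref{thm:main}(i)}\label{app:upper}

Fix a smooth $\mu$, and write $E$ for expectation under $\mu$. Put
$N=2\cdot4^w$ and $\delta=3^{-Nw}$. Since $cM\ge\log2$, taking $c$ small ensures
that $M\ge12$ and $k\ge4Nw$.

For a set $U$, let $f_m(U)$ be the probability that a uniform $m$-subset of $U$
fails. For $j\in\{2,3\}$, let $\Phi_j(\sigma)$ be the average of $f_k(U)$ over
all unions $U$ of $j$ distinct outer blocks. Put
$g_j=\lfloor(M-1)/j\rfloor$ and $\gamma_j=e^{-j\epsilon}g_j$.

\begin{lemma}\label{lem:moment}
For $j\in\{2,3\}$, we have $E[\one_H\exp(\gamma_j\Phi_j)]\le1$.
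\end{lemma}
\begin{proof}
Condition on the label of the block containing $i$, and fix $g_j$ disjoint
groups of $j$ outer labels. Condition also on the unions $U_1,\dots,U_{g_j}$ of
the groups, and on all blocks outside the groups.

Given the splits of all other groups, any two splits of $U_l$ have probabilities
within a factor $e^{j\epsilon}$. The first block of group $l$ therefore fails
with conditional probability at least $e^{-j\epsilon}f_k(U_l)$. By the chain
rule, the conditional probability of $H$ is at most
$\prod_l\{1-e^{-j\epsilon}f_k(U_l)\}$. Hence
\[
E\Bigl[\one_H\exp\Bigl\{e^{-j\epsilon}\sum_lf_k(U_l)\Bigr\}\Bigr]\le1.
\]
Now choose the groups uniformly at random. For fixed $\sigma$, the exponent has
mean $\gamma_j\Phi_j(\sigma)$. Jensen's inequality completes the proof.
\end{proof}

The set $B^-$ has $k-1$ records, so we also need to compare $f_{k-1}$ with
$f_k$.

\begin{lemma}\label{lem:size}
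Put $s=\lfloor(k-1)/(4w)\rfloor$ and $\rho=(5/6)^s$. If $|U|=3k$, then
$f_{k-1}(U)\le2f_k(U)+2\rho$.
\end{lemma}
\begin{proof}
Order $U$ uniformly at random. Let $S$ and $S'$ consist of the first $k-1$ and
the first $k-1-s$ elements. A \emph{completer} of a failing set is an element of
$U$ whose addition makes it pass.

If $S$ fails and has fewer than $k$ completers, the next element leaves it
failing with probability at least $1/2$. This case thus has probability at most
$2f_k(U)$.

Suppose that $S$ fails and has at least $k$ completers. Each completer forms a
witness with at most $w$ elements of $S$. Given $S$, it ceases to be a completer
of $S'$ with probability at most $ws/(k-1)\le1/4$. By Markov's inequality, $S'$
has at least $k/2$ completers with conditional probability at least $1/2$. On
the other hand, given any failing $S'$ with that many completers, $S$ fails only
if the next $s$ elements avoid them all. This has probability at most $(5/6)^s$.
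The second case therefore has probability at most $2\rho$.
\end{proof}

\paragraph{Step 1: Repairing $B^-$.}
Let $U$ be the union of two outer blocks, with $f_k(U)<\delta$. We claim that
$U$ contains $N$ disjoint witnesses. Otherwise a maximal disjoint family covers
at most $Nw$ elements, and the rest of $U$ fails. A uniform $k$-subset avoids
these elements with probability at least $3^{-Nw}$, a contradiction.

Split $B^-\cup U$ uniformly into parts of sizes $k-1$, $k$ and $k$, placing the
elements of the $N$ witnesses first. Each such element enters any specified part
with conditional probability at least $(k-Nw)/(3k)\ge1/4$. Thus all three parts
contain a whole witness with probability at least
$1-3(1-4^{-w})^N\ge1-3e^{-2}>1/2$.

Let $Q$ be the Markov kernel that chooses a uniform pair of outer blocks and
performs this split, leaving $i$ in place. It is symmetric and changes at most
three blocks. If $\sigma\in H$ and $\Phi_2(\sigma)<\delta/2$, at least half the
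pairs have $f_k(U)<\delta$, so $Q(\sigma,G)\ge1/4$.

Let $\Gamma(\sigma)$ be the average of $f_{k-1}(B^-\cup U)$ over unions $U$ of
two outer blocks. Then $Q(\sigma,H\setminus G)\le\Gamma(\sigma)$. Symmetry and
smoothness give
\begin{align}
\tfrac14\,\mu(H\setminus G,\ \Phi_2<\delta/2)
&\le\sum_{\sigma\in H\setminus G}\ \sum_{\sigma'\in G}
\mu(\sigma)Q(\sigma,\sigma')\nonumber\\
&\le e^{3\epsilon}\sum_{\sigma'\in G}\mu(\sigma')Q(\sigma',H\setminus G)
\le e^{3\epsilon}E[\one_G\Gamma].\label{eq:repair}
\end{align}

\paragraph{Step 2: Replacing $B^-$ by an outer block.}
Let $\Psi(\sigma)$ be the average of $f_{k-1}$ over unions of three outer
blocks. For $\sigma\in G$, call an element $v$ of an outer block \emph{spare} if
that block passes without it. Each outer block has at least $k-w$ spare
elements. Exchanging $i$ with a spare $v$ gives a partition $\sigma^v\in G$,
with $\mu(\sigma)\le e^{2\epsilon}\mu(\sigma^v)$.

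Fix a union $U$ of two outer blocks. At least $(M-3)(k-w)$ spare elements lie
outside $U$. For each such $v$,
\[
f_{k-1}(B^-\cup U)\le\tfrac32f_{k-1}(B^-\cup\{v\}\cup U),
\]
because a uniform $(k-1)$-subset of the larger set avoids $v$ with probability
at least $2/3$. The larger set is a union of three outer blocks of $\sigma^v$.
Given $\sigma^v$ and this triple, there are at most $3k$ choices of $v$, and $v$
determines $\sigma$ and $U$. Summing over $(\sigma,U,v)$ yields
\[
(M-3)(k-w)\binom{M-1}{2}E[\one_G\Gamma]
\le\tfrac32e^{2\epsilon}\cdot3k\binom{M-1}{3}E[\one_G\Psi].
\]
Since $k\ge4w$, this and Lemma~\ref{lem:size} imply
\begin{equation}\label{eq:move}
E[\one_G\Gamma]\le2e^{2\epsilon}E[\one_G\Psi]
\le4e^{2\epsilon}\{E[\one_G\Phi_3]+\rho\,\mu(G)\}.
\end{equation}

\paragraph{Step 3: Combining the bounds.}
Lemma~\ref{lem:moment} gives
$\mu(H,\ \Phi_2\ge\delta/2)\le e^{-\gamma_2\delta/2}$. Together with the
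inequality $u\le\log T+e^u/T$, it also gives
\[
\gamma_3E[\one_G\Phi_3]\le\mu(G)\log T+1/T.
\]
Substituting into \eqref{eq:repair} and \eqref{eq:move}, we obtain
\[
\mu(H\setminus G)\le e^{-\gamma_2\delta/2}
+16e^{5\epsilon}\Bigl\{\Bigl(\frac{\log T}{\gamma_3}+\rho\Bigr)\mu(G)
+\frac1{\gamma_3T}\Bigr\}.
\]
It follows that
\[
R(\mu)-1=\frac{(T-1)\mu(H\setminus G)}{1+(T-1)\mu(G)}
\le Te^{-\gamma_2\delta/2}
+16e^{5\epsilon}\Bigl(\frac{1+\log T}{\gamma_3}+\rho\Bigr).
\]
For $c$ small enough in terms of $\epsilon$ and $w$, the hypotheses make both
$Te^{-\gamma_2\delta/2}$ and $\rho$ at most $1/M$. Also
$\gamma_3\ge e^{-3\epsilon}M/4$. Since $T\ge2$,
\[
R(\mu)-1\le e^{8\epsilon}\,\frac{81+64\log T}{M}
\le200e^{8\epsilon}\,\frac{\log T}{M}.
\]
Lemma~\ref{lem:reduce} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{app:lower}

Throw $t$ balls independently and uniformly into $M$ cells. Let $\pi_t$ be the
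probability that every cell receives at least two. This sequence is
nondecreasing and tends to one. Choose the largest $t$ with $\pi_t\le1/(4T)$,
and note that $t\ge2M-1$.

Let $t$ records other than $i$ be treated and let the rest be controls. Record
$i$ is a control in $D$ and is treated in $D'$. It is the only record with
$y=1$. On the block containing it, let $q=1$ if it is a control and $q=-1$ if it
is treated. On other blocks, let $q=1$ if the block fails and $q=-1$ otherwise.

As $k\to\infty$, the labels under $\nu$ of $i$ and the $t$ treated records
become independent and uniform, and every block has enough controls. It suffices
to prove the bound in this limit and then halve the constant.

Let $W$ be the number of failing outer blocks. Put $Z=E_\nu[e^{\epsilon W}]$,
$\alpha=(T-1)\pi_t$ and $\alpha'=(T-1)\pi_{t+1}$. Then $\alpha\le1/4$ and
$\alpha'\ge1/8$. Admissible partitions have $W=0$, so \eqref{eq:tail} and
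\eqref{eq:law} give
\begin{equation}\label{eq:integral}
L(D,D')\ge\epsilon+\log\frac{(Z+\alpha)(1+\alpha')}{(1+\alpha)(Z+\alpha')}
=\epsilon+\int_\alpha^{\alpha'}\frac{Z-1}{(1+v)(Z+v)}\,dv.
\end{equation}
We have $\nu(W\ge1)\ge(1-\pi_t)(1-1/M)\ge1/2$, so $Z\ge(1+e^\epsilon)/2$. On
$[0,1]$, the integrand is therefore at least a positive constant depending only
on $\epsilon$.

Let $b=P\{\mathrm{Bin}(t,1/M)=1\}$. Place ball $t+1$ in the first cell, by
symmetry. It makes the allocation admissible for the first time exactly when
that cell held one ball and every other cell held at least two. The conditional
probability of the latter event decreases with the count in the first cell.
Hence $\pi_{t+1}-\pi_t\ge b\pi_t$. If $\alpha'\le1$, this gives
$\alpha'-\alpha\ge\alpha'b/(1+b)\ge b/16$. If $\alpha'>1$, the range of
integration contains $[1/4,1]$. By \eqref{eq:integral}, it remains to bound $b$
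below by a constant multiple of $\min\{1,M^{-1}\log T\}$.

Put $u=t/M\ge3/2$, so $b=u(1-1/M)^{t-1}\le2ue^{-u}$. A given cell is empty with
probability at most $b$. The union bound gives $7/8\le1-\pi_t\le2Mb$. For large
$M$, it follows that $u\le2\log M$, and then that $b\ge ue^{-u}/2$. This settles
the case $u\le10$.

For $u>10$, give the cells independent Poisson counts with mean $u-1$. Each
count is below two with probability $\xi=ue^{1-u}\le6b$. Given that all counts
are at least two, they remain independent, with means at most
$(u-1)/(1-\xi)\le u-1/2$ and variances at most $2u$. By Chebyshev's inequality,
their sum then exceeds $t$ with probability at most $8u/M\le1/2$. Conditioning
the original counts on their sum, and using monotonicity of $\pi_t$, gives
\[
\frac1{4T}\ge\pi_t\ge P(\text{all counts}\ge2,\ \text{sum}\le t)
\ge\tfrac12(1-\xi)^M.
\]
Thus $6b\ge\xi\ge1-T^{-1/M}\ge\frac12\min\{1,M^{-1}\log T\}$. \qed

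\subsection{Proof of Theorem \ref{thm:deep}}\label{app:deep}

Deleting the smaller arm makes $D$ fail, so $\lambda\le k/2$. Since $h>wM$, we
can greedily choose $M$ disjoint witnesses avoiding $i$, and $G$ is nonempty. By
Lemma~\ref{lem:reduce}, it suffices to prove
$\mu(H\setminus G)\le\eta\,\mu(H)$ for every smooth $\mu$. We use the violator
sets of G\"artner et al.\ \cite{gmrs} and the counting argument of Clarkson and
Shor \cite{cs}.

\paragraph{Step 1: Violators.}
We assign to each $B\subseteq[n]$ a set $V(B)\subseteq[n]\setminus B$ with two
properties.
\begin{enumerate}
\item[(V1)] If $B$ fails, then $[n]\setminus V(B)$ fails in $D$. In particular,
$|V(B)|\ge h$.
\item[(V2)] There is a \emph{core} $S\subseteq B$, with $|S|\le w$, such that
$V(C)=V(B)$ whenever $S\subseteq C\subseteq[n]\setminus V(B)$.
\end{enumerate}

For the count rule, let $V(B)$ contain the records outside $B$ from each arm in
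which $B$ has fewer than $r$ members. A core takes $r$ members of each arm of
$B$, or all of them if there are fewer.

For the fit rule, let $\beta^+$ and $\beta^-$ be the lexicographically largest
and smallest points of
\[
\{\beta\in[-1,1]^{p+1}:v_j^\top\beta\ge0\text{ for all }j\in B\}.
\]
The set $B$ passes exactly when both points are zero. Let $V(B)$ contain the $j$
with $v_j^\top\beta^+<0$ or $v_j^\top\beta^-<0$. Then (V1) holds. The points of
the cube lexicographically above $\beta^+$ form a convex set that misses the
intersection of the halfspaces. The halfspaces all contain zero, so Helly's
theorem shows that at most $p+1$ of them already exclude this set. The same
applies to $\beta^-$. These at most $2(p+1)$ records determine both extremes,
which proves (V2). They also form a witness when $B$ passes.

When both rules are imposed, take unions of the violator sets and of the cores.

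\paragraph{Step 2: An upper count.}
Let $\mathcal F_l(\sigma)$ be the family of distinct sets $F=V(C)$ for which
$C\subseteq B^-$ fails and $|F\cap B^-|=l$. Put
\[
A_l=\sum_{\sigma\in H}\mu(\sigma)\,|\mathcal F_l(\sigma)|.
\]
Taking $C=B^-$ shows that $A_0\ge\mu(H\setminus G)$.

For each $F\in\mathcal F_l(\sigma)$, fix a core $S_F$ of a corresponding $C$.
Retain each element of $B^-$ independently with probability $\zeta$. With
probability at least $\zeta^w(1-\zeta)^l$, the retained set contains $S_F$ and
avoids $F$, in which case its violator set is $F$. These events are disjoint for
distinct $F$. Taking $l=\ell$ and $\zeta=w/(\ell+w)$ gives
\begin{equation}\label{eq:cs}
A_\ell\le\{e(\ell+w)/w\}^w\mu(H).
\end{equation}

\paragraph{Step 3: A lower count.}
Put $k'=k-w-1$. Let $1\le b\le s$ and $l+b\le\ell$. Take $\sigma\in H$ and
$F\in\mathcal F_l(\sigma)$, and write $n_m=|F\cap B_m|$. A \emph{move} chooses
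an outer block $B_m$ and $b$ elements of $F\cap B_m$ outside a fixed witness of
that block. It exchanges them with $b$ elements of $B^-\setminus(F\cup S_F)$.
The resulting partition $\sigma'$ satisfies
\[
\sigma'\in H,\qquad F\in\mathcal F_{l+b}(\sigma'),\qquad
\mu(\sigma')\ge e^{-2\epsilon}\mu(\sigma).
\]

Give this move weight $\binom{k-n_m+b}{b}^{-1}$. After the move, block $m$ has
$k-n_m+b$ elements outside $F$. The total weight entering any pair
$(\sigma',F)$ is thus at most $(M-1)\binom{l+b}{b}$. The total weight leaving
$(\sigma,F)$ is at least
\[
\binom{k'-l}{b}\sum_m\frac{\binom{(n_m-w)_+}{b}}{\binom{k-n_m+b}{b}}
\ge\binom{k'-l}{b}\sum_m\phi(n_m)^b,\qquad
\phi(x)=\frac{(x-w-s)_+}{k-x+s},
\]
where the sums run over outer blocks. The function $\phi^b$ is convex and
nondecreasing on $[0,k]$. By (V1), the mean of the $n_m$ is at least
$(h-1-l)/(M-1)\ge\lambda$. The last sum is therefore at least $(M-1)\theta^b$.
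Comparing incoming and outgoing weights gives
\[
A_{l+b}\ge e^{-2\epsilon}\theta^b
\frac{\binom{k'-l}{b}}{\binom{l+b}{b}}A_l
=e^{-2\epsilon}\theta^b\frac{\binom{k'}{l+b}}{\binom{k'}{l}}A_l.
\]
After $\lceil\ell/s\rceil$ steps,
$A_\ell\ge e^{-2\epsilon\lceil\ell/s\rceil}\theta^\ell\binom{k'}{\ell}A_0$.
Together with \eqref{eq:cs}, this proves the first assertion.

\paragraph{Step 4: The exponential bound.}
Suppose $\lambda\ge100(w+\epsilon)$, which implies $\lambda\ge200$. Take
$s=\lceil\sqrt{\epsilon\lambda}\rceil$ and $\ell=\lfloor\lambda-w-s\rfloor$, and
put $u=\theta/(1+\theta)=(\lambda-w-s)/(k'+1)$. Then $\ell$ is a mode of
$\mathrm{Bin}(k',u)$. This distribution has mean at most $\lambda$, so by
Markov's inequality its modal probability is at least $1/(4\lambda+2)$. Hence
\[
\binom{k'}{\ell}\theta^\ell\ge\frac{(1-u)^{-k'}}{4\lambda+2}
\ge\frac{e^{\lambda-w-s-1}}{4\lambda+2}.
\]
It follows that
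\[
\log\eta\le-\lambda+3\sqrt{\epsilon\lambda}+2\epsilon+2
+w\log(e^2\lambda/w)+\log(4\lambda+2)\le-0.55\lambda.
\]
Therefore $-2\log(1-\eta)\le4\eta\le e^{-\lambda/2}$. \qed

\end{document}
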